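# An Amortized Policy Improvement Theorem for Finite Partially Observable Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that cannot observe the state of its environment can still improve a stochastic policy by mixing it with a greedy one. Jaakkola, Singh and Jordan computed the resulting change in average reward up to a remainder $O(\epsilon^2)$, where $\epsilon$ is the step size. Later bounds on this remainder grow with the horizon or the mixing time. We show that this dependence disappears when the remainder is amortized over a run. In every problem with $N$ hidden states, $A$ actions, finitely many messages and rewards in $[0,1]$, the amortized constant is $O(N^2\min\{N,A\})$, apart from a logarithmic charge for the initial policy, which must give every action positive probability. No ergodicity is assumed, and the bound is sharp up to an absolute factor. With a new step size rule, greedy mixing from the uniform policy then brings the first-order improvement below $\delta$ in $O(N^2\min\{N,A\}(\delta^{-2}+\delta^{-1}\log A))$ steps, given sufficiently accurate policy evaluations. The rule accepts small losses of reward. We show that greedy mixing without such losses can need exponentially more steps.

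## 1 INTRODUCTION

Direct methods for partially observable Markov decision problems (POMDPs) search among stochastic maps from observed messages to actions, without estimating the hidden state. Their basic tool is the policy improvement theorem of Jaakkola, Singh and Jordan (1995). If a policy $\pi$ is replaced by $(1-\epsilon)\pi+\epsilon v$, the average reward changes by $\epsilon g+O(\epsilon^2)$, and the slope $g$ can be computed from Q-values attached to messages. The constant in the remainder is unspecified, so the theorem provides neither a step size nor a bound on the number of steps.

Later work made the constant explicit. Kakade and Langford (2002) studied the same update with a discount factor $\gamma$. For returns scaled to $[0,1]$ their remainder has order $\epsilon^2/(1-\gamma)^2$, which gives $O((1-\gamma)^{-2}\delta^{-2})$ steps to bring the best slope below $\delta$. Schulman et al. (2015) treated general pairs of policies. For the average reward, Zhang and Ross (2021) assumed that all policies are ergodic and bounded the error using the largest Kemeny constant, a measure of mixing time. Recent stationarity bounds for non-Markov problems also depend on the horizon (Kar et al., 2026). Under full observation, convergence to global optima is known at rates governed by mixing or distribution mismatch constants (Kumar et al., 2024; Arda & Eryilmaz, 2026; see Lee & Ryu, 2026, for multichain problems). All of these constants can be arbitrarily large in a problem with a few states.

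For a single step such a dependence cannot be removed: with four states the remainder can be close to $-1/4$ for any prescribed $\epsilon$. Our main result is that large remainders cannot occur often. We bound the sum of their square roots along an arbitrary sequence of updates. The bound involves neither the transition probabilities nor the number of messages, and its dependence on the numbers of states and actions is optimal. To our knowledge it yields the first polynomial bound for the update of Jaakkola et al. that is independent of the horizon and the mixing time. The price is a dependence on the number of hidden states, so the earlier bounds remain better for large, rapidly mixing problems.

Several ingredients are borrowed. We start from a determinant expansion used by Attia and Oliu-Barton (2019) for stochastic games. Müller and Montúfar (2022) used related formulas to bound the degree of the reward in a POMDP. O'Cinneide (1993) showed that small *relative* changes of transition probabilities have an effect controlled by the number of states. This does not cover a mixing step, which can multiply a small probability by an arbitrarily large factor. Line searches that tolerate a loss or an additive error appear in Grippo, Lampariello and Lucidi (1986) and Nesterov (2015). Our contributions are the amortized inequality, its sharpness, and its consequences for policy improvement.

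## 2 PARTIAL OBSERVABILITY

The environment has $N$ states, $M$ messages and $A\ge2$ actions. The first state is drawn from a distribution $\mu$. In state $s$ the learner receives message $m$ with probability $P(m|s)$ and chooses action $a$ with probability $\pi(a|m)$. It obtains a reward in $[0,1]$ with mean $r(s,a)$, and the state moves to $s'$ with probability $p^a_{ss'}$. The objective is
$$R^\pi=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,r(s_t,a_t).$$
This limit exists for every finite chain. We allow transient states, periodicity and several recurrent classes.

Discounted problems are included. The discounted return, multiplied by $1-\gamma$, is the average reward of the environment that restarts from $\mu$ with probability $1-\gamma$ at each step. Restarting does not change $N$.

A policy is *positive* if $\pi(a|m)>0$ for all $m,a$. Throughout, $\log$ is the logarithm to base two, and
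$$D=\min\{A,2N\}.$$

## 3 POLICY EVALUATION

We use two descriptions of the reward. The first is hidden from the learner and serves only in the analysis.

**Lemma 1** *For each state $s$ there are a set $\mathcal E_s$ with at most $D$ elements and nonzero linear forms $\sigma_{se}(\pi)$, $e\in\mathcal E_s$, with nonnegative coefficients, such that $\sum_e\sigma_{se}(\pi)=1$ for every policy. There are also constants $c_\omega\ge0$, not all zero, and $r_\omega\in[0,1]$, indexed by $\omega\in\prod_s\mathcal E_s$, such that every positive policy satisfies*
$$R^\pi=\frac1{Z(\pi)}\sum_\omega c_\omega r_\omega\prod_s\sigma_{s\omega_s}(\pi),\qquad Z(\pi)=\sum_\omega c_\omega\prod_s\sigma_{s\omega_s}(\pi).\tag{1}$$

All proofs are in the Appendix. The lemma shows in particular that $R^\pi$ is smooth on the positive policies.

The second description is the one the learner estimates. Let $U^\pi(m,a)$ be the derivative of the reward at $\epsilon=0$ when $\pi(\cdot|m)$ alone is mixed with the point mass at $a$. The slope toward a policy $v$, and the largest such slope, are
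$$g(\pi,v)=\sum_{m,a}v(a|m)U^\pi(m,a),\qquad G(\pi)=\sum_m\max_aU^\pi(m,a).\tag{2}$$
Note that $\sum_a\pi(a|m)U^\pi(m,a)=0$. We call $G(\pi)$ the *gap*. It vanishes exactly when no direction improves the reward to first order.

Suppose for a moment that positive policies have a single recurrent class. Let $P^\pi$ denote stationary probabilities and $Q^\pi(s,a)$ the differential Q-values. Averaging Bellman's equation for $\pi$ under the stationary law of $\pi'$ gives
$$R^{\pi'}-R^\pi=\sum_{s,m,a}P^{\pi'}(s)P(m|s)\,[\pi'(a|m)-\pi(a|m)]\,Q^\pi(s,a).$$
Differentiating, and writing $Q^\pi(m,a)=\sum_sP^\pi(s|m)Q^\pi(s,a)$, we obtain
$$U^\pi(m,a)=P^\pi(m)\Big[Q^\pi(m,a)-\sum_b\pi(b|m)Q^\pi(m,b)\Big].$$
Thus $g$ is the first-order coefficient in the theorem of Jaakkola et al., and it is determined by the quantities their Monte-Carlo procedure estimates. Our results use only definition (2), so they do not need a single recurrent class.

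## 4 AMORTIZED POLICY IMPROVEMENT THEOREM

Consider any sequence of updates
$$\pi_{k+1}=(1-\epsilon_k)\pi_k+\epsilon_kv_k,\qquad 0\le\epsilon_k<1,\quad k=0,\dots,K-1,\tag{3}$$
with $\pi_0$ positive. The targets $v_k$ are arbitrary policies and may be deterministic. Define the *length* of the sequence as
$$L=\log\max_{m,a}\frac{\pi_K(a|m)}{\pi_0(a|m)}+\sum_{k<K}\log\frac1{1-\epsilon_k}.$$
The first term is at most $\log A$ when $\pi_0$ is uniform. The second is at most $2\sum_k\epsilon_k$ when all steps are at most $1/2$.

**Theorem 1** *In any finite POMDP with rewards in $[0,1]$, let the policies follow (3) from a positive $\pi_0$, and write*
$$R^{\pi_{k+1}}-R^{\pi_k}=\epsilon_k\,g(\pi_k,v_k)+\rho_k.$$
*Then*
$$\sum_{k<K}\sqrt{\min\{1,|\rho_k|\}}\;\le\;N\sqrt{2D}\;L.\tag{4}$$

For one step from a fixed positive policy we have $L=O(\epsilon)$. So (4) recovers the remainder $O(\epsilon^2)$, with a constant that is uniform over all environments with $N$ states.

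For long runs the theorem says more. Start from the uniform policy and take $K\ge(\log A)/\epsilon$ steps of size $\epsilon\le1/2$. Then $L\le3K\epsilon$. By Markov's inequality, for each $\lambda\ge1$, all but a fraction $1/\lambda$ of the steps satisfy
$$\min\{1,|\rho_k|\}\le18\lambda^2N^2D\,\epsilon^2.$$
This holds even though action probabilities may become exponentially small during the run, and mixing times exponentially large.

The reason is that, apart from the common factor $1-\epsilon_k$, an update can only increase the forms $\sigma_{se}$ and the polynomial $Z$. A large remainder forces a substantial increase in their logarithms, and $L$ limits the total increase.

The factor $N\sqrt D$ is the correct one.

**Theorem 2** *For all $N\ge7$ and $A\ge3$ there are a POMDP with strictly positive transition probabilities and a sequence (3) with $\pi_K=\pi_0$ and $L>0$ such that*
$$\sum_{k<K}\sqrt{\min\{1,|\rho_k|\}}\;\ge\;\frac{N\sqrt D}{3200}\,L.$$

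Since this sequence returns to its starting point, it can be repeated. The lower bound therefore persists for arbitrarily long runs.

## 5 THE ALGORITHM

Theorem 1 limits the number of steps whose remainder is at least a given tolerance. This suggests making each step long enough to incur that remainder. Fix an accuracy $\delta\in(0,1]$, a tolerance $\eta>0$ and a positive policy $\pi_0$. For $k=0,1,\dots$ proceed as follows.

1. Obtain estimates $\hat U$ with $\sum_m\max_a|\hat U(m,a)-U^{\pi_k}(m,a)|\le\delta/4$. Stop and return $\pi_k$ if $\sum_m\max_a\hat U(m,a)\le3\delta/4$.
2. Let $v_k$ choose, for each message $m$, an action maximizing $\hat U(m,\cdot)$.
3. Put $\phi(\epsilon)=R^{(1-\epsilon)\pi_k+\epsilon v_k}-R^{\pi_k}-\epsilon\delta/2$. Apply (3) with any $\epsilon_k\in(0,1/2]$ such that
$$\phi(\epsilon_k)\ge-3\eta,\qquad\text{and either }\ \phi(\epsilon_k)\le-\eta\ \text{ or }\ \epsilon_k=1/2.\tag{5}$$

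Such a step exists because $\phi$ is continuous and $\phi(0)=0$. The direction and the update are those of Jaakkola et al., and the reward is not regularized.

**Theorem 3** *Consider any finite POMDP with rewards in $[0,1]$. Put $B=N\sqrt{2D}$ and $\ell=\log(1/\min_{m,a}\pi_0(a|m))$, and suppose that $\sqrt\eta\le\delta/(36B)$. Then:*

*(a) The algorithm returns a policy with $G\le\delta$ after at most $B(12/\delta+2\ell)/\sqrt\eta$ steps.*

*(b) Every iterate satisfies $R^{\pi_k}\ge R^{\pi_0}-3B\ell\sqrt\eta$.*

*(c) Each step size can be found from $O(\log(N\ell/\eta))$ evaluations of the reward with error at most $\eta/8$.*

*In particular, with the uniform initial policy and the largest permitted $\eta$, the number of steps is at most*
$$144\,N^2\min\{A,2N\}\;\frac{6+\delta\log A}{\delta^2}.\tag{6}$$

The learner does not need to know $N$ to reach gap $\delta$. It can try the guesses $1,2,4,\dots$ and abandon each run that exceeds the corresponding bound (6). The stopping test is valid for every guess, and the total number of steps grows by only a constant factor.

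Rule (5) permits the reward to fall. Some such permission is necessary for a bound like (6).

**Proposition 1** *For every $A\ge3$ there is a POMDP with four states and one message that has the following property. Start from the uniform policy, let every $v_k$ be deterministic and greedy for the exact $U^{\pi_k}$, and use any step sizes in $[0,1)$ that keep $R^{\pi_k}\ge R^{\pi_0}$ for all $k$. Then $G(\pi_k)>1/128$ for all $k<\sqrt{2A}-3$.*

This covers exact line search and every other monotone step size rule. On the same problems, rule (5) reaches gap $1/128$ in $O(\log A)$ steps.

Theorem 3 counts improvement steps and evaluations. The cost of a Monte-Carlo evaluation can still depend on the horizon. The one-step estimate behind Theorem 1 shows, however, that the number of *episodes* need not depend on it. Call an independent random variable in $[0,1]$ with mean $R^\pi$ a *trial* of $\pi$. In a discounted problem with resets, the last reward of one episode of geometric length is a trial.

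**Proposition 2** *Suppose that the learner knows $N$ and can perform trials of any positive policy. For $\delta,\xi\in(0,1)$ it can find, with probability at least $1-\xi$, a policy with $G\le\delta$ using*
$$O\Big(MA\,(NMA/\delta)^6\log\frac{NMA}{\delta\xi}\Big)$$
*trials.*

This last result uses a different algorithm, with an explicit logarithmic barrier as in Haeser, Liu and Ye (2019) and Agarwal et al. (2021). It pays polynomially for messages and actions.

## 6 CONCLUSIONS

The remainder in the policy improvement theorem can be large at an individual step. Along any run from a positive policy, however, it obeys a sharp bound that is independent of the dynamics. This gives the greedy mixing update a polynomial step bound in every finite POMDP, with no dependence on the mixing time, the discount factor or the number of messages.

The guarantee is approximate first-order stationarity, as measured by the gap (2). It does not certify a local or global maximum. Theorem 2 shows that inequality (4) is optimal in order. We have not shown that the step bound (6) is optimal.

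## APPENDIX

**Proof of Lemma 1.** We attach a transition row and a reward to each $e\in\mathcal E_s$.

If $A\le2N$, let $\mathcal E_s$ be the set of actions and put $\sigma_{sa}(\pi)=\sum_mP(m|s)\pi(a|m)$. The element $a$ has row $p^a_{s\cdot}$ and reward $r(s,a)$.

If $A>2N$, use the pairs $(s',b)$ with $b\in\{0,1\}$. Such a pair moves to $s'$ with certainty and has reward $b$. Put
$$\sigma_{s,(s',1)}(\pi)=\sum_{m,a}P(m|s)\pi(a|m)\,p^a_{ss'}\,r(s,a),$$
and define $\sigma_{s,(s',0)}$ in the same way with $1-r(s,a)$. Discard forms that vanish identically.

In both cases, row $s$ of the transition matrix $\mathbf P_\pi$ and entry $s$ of the mean reward vector $\mathbf r_\pi$ are averages of the attached rows and rewards, with weights $\sigma_{se}(\pi)$. Each $\omega$ defines a chain $\mathbf P_\omega$ with rewards in $[0,1]$.

For $0\le\gamma<1$ let $R^\pi_\gamma=(1-\gamma)\mu^\top(I-\gamma\mathbf P_\pi)^{-1}\mathbf r_\pi$. By Cramer's rule,
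$$\det(I-\gamma\mathbf P_\pi)\,R^\pi_\gamma=(1-\gamma)\sum_j\mu_j\det C_j,$$
where $C_j$ is $I-\gamma\mathbf P_\pi$ with column $j$ replaced by $\mathbf r_\pi$. Expand all these determinants by linearity in each row. This gives (1) for $R^\pi_\gamma$, with $c_\omega(\gamma)=\det(I-\gamma\mathbf P_\omega)$ and with $r_\omega(\gamma)\in[0,1]$ the normalized discounted return of the chain $\omega$. The determinant $c_\omega(\gamma)$ is positive, since it equals one at $\gamma=0$ and does not vanish on $[0,1)$.

Normalize the $c_\omega(\gamma)$ to sum to one. All coefficients are now bounded rational functions of $\gamma$, so they converge as $\gamma\to1$. For positive $\pi$ every $\sigma_{se}(\pi)$ is positive, so the limiting denominator is positive. Since $R^\pi_\gamma\to R^\pi$ in a finite chain, (1) follows. Convergence of the coefficients also shows that the slopes of $R_\gamma$ converge to those of $R$ at positive policies. □

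**Proof of Theorem 1.** Consider one step $\pi'=(1-\epsilon)\pi+\epsilon v$ with remainder $\rho$. Put $t=\epsilon/(1-\epsilon)$ and $w_{se}=\sigma_{se}(v)/\sigma_{se}(\pi)\ge0$. Then
$$\sigma_{se}(\pi')=(1-\epsilon)\,\sigma_{se}(\pi)\,(1+tw_{se}).$$
Draw $\omega$ with probability $c_\omega\prod_s\sigma_{s\omega_s}(\pi)/Z(\pi)$, and define
$$f=r_\omega-R^\pi,\qquad F=\prod_s(1+tw_{s\omega_s}),\qquad X=t\sum_sw_{s\omega_s}.$$
We have $\mathbb Ef=0$, $|f|\le1$ and $F\ge1+X\ge1$. Formula (1) and its derivative at $t=0$ give
$$R^{\pi'}-R^\pi=\frac{\mathbb E[f(F-1)]}{\mathbb EF},\qquad\epsilon\,g(\pi,v)=\frac{\mathbb E[fX]}{1+t}.\tag{7}$$

Let $x=\mathbb EF-1$ and $y=t\sum_s\max_ew_{se}$. Clearly $\mathbb EX\le x$ and $X\le y$. Also $t\le y$, because $\sum_e\sigma_{se}(\pi)w_{se}=1$ forces $\max_ew_{se}\ge1$. Both expressions in (7) have absolute value at most $x$, so
$$|\rho|\le2x.\tag{8}$$

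Suppose now that $y\le1$. By (7),
$$\rho=\frac{\mathbb E[f(F-1-X)]}{\mathbb EF}+\mathbb E[fX]\Big(\frac1{\mathbb EF}-\frac1{1+t}\Big).$$
Here $0\le F-1-X\le e^X-1-X\le X^2\le yX$. Since $1\le\mathbb EF\le e^y$ and $t\le y$, both reciprocals in the parentheses lie in $[1-y,1]$. Hence
$$|\rho|\le2y\,\mathbb EX\le2y\min\{x,y\}\qquad(y\le1).\tag{9}$$

Use (8) when $y>1$ and (9) otherwise. Since $\min\{1,z\}\le\log(1+z)$ for $z\ge0$, we obtain
$$\min\{1,|\rho|\}\le2\min\{1,x\}\min\{1,y\}\le2\log(1+x)\log(1+y).$$
The two logarithms satisfy
$$\log(1+x)=u:=\log\frac{Z(\pi')}{(1-\epsilon)^NZ(\pi)},$$
$$\log(1+y)\le u':=\sum_{s,e}\log(1+tw_{se})=\sum_{s,e}\log\frac{\sigma_{se}(\pi')}{(1-\epsilon)\sigma_{se}(\pi)}.$$

Let $u_k,u'_k\ge0$ be these quantities at step $k$. Their sums telescope. Put $\kappa=\max_{m,a}\pi_K(a|m)/\pi_0(a|m)\ge1$. All coefficients are nonnegative, so $\sigma_{se}(\pi_K)\le\kappa\,\sigma_{se}(\pi_0)$ and $Z(\pi_K)\le\kappa^NZ(\pi_0)$. There are at most $ND$ forms, and therefore
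$$\sum_ku_k\le NL,\qquad\sum_ku'_k\le NDL.$$
By the Cauchy–Schwarz inequality, the left side of (4) is at most
$$\sum_k\sqrt{2u_ku'_k}\le\sqrt{2\cdot NL\cdot NDL}=N\sqrt{2D}\,L.\qquad\square$$

**Proof of Theorem 2.** Let $n=\lfloor(N-3)/4\rfloor$ and $d=\min\{n,A-1\}$. Then $n\ge N/10$ and $d\ge D/20$. For $i,j\in\mathbb Z_n$ write $i\sim j$ if $j-i\in\{0,\dots,d-1\}$ modulo $n$. Let $\theta>0$ be small.

*The environment.* Each state emits its own message. There are a start state, a good absorbing state with reward one, and a bad absorbing state. All rewards outside the good state are zero. For each $i\in\mathbb Z_n$ there are an entry gate, a hub, a relay and an exit gate. Any surplus states are unreachable. The transitions are as follows.

- The start state moves to each entry gate with probability $1/(2n)$, moves to the bad state with probability $6d\theta^2/(2n)$, and otherwise stays.
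- A gate has three actions: stay (the default), pass, and return to the start. Passing leads from entry gate $i$ to hub $i$, and from any exit gate to the good state.
- For each pair $i\sim j$, hub $i$ has an action leading to relay $j$, and relay $j$ has an action leading to exit gate $i$. The default action of a hub or relay returns to the start.

At all other states the actions have identical effects, and we keep the policy uniform there. Surplus actions duplicate the default and share its probability equally.

Every non-default action is given probability $\theta$ times a positive *weight*. Write $x_{ij}$ for the weights at hubs and $z_{ji}$ for those at relays. A gate is eventually passed with probability equal to its pass weight divided by the sum of its two weights. Call this probability $\alpha_i$ for entry gate $i$ and $\beta_i$ for exit gate $i$. An excursion from the start reaches the good state with probability $\theta^2W/(2n)$, where
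$$W=\sum_{i\sim j,\ i'\sim j}\alpha_i\,x_{ij}\,z_{ji'}\,\beta_{i'}.$$
Consequently $R=1-6d/T$, with $T=W+6d$.

*The sequence.* Put $\zeta=2^{-6n}$. Initially $x_{ij}=z_{ji}=1$, and every gate has pass weight $\zeta$ and return weight $1-\zeta$. For each $i$ in turn, perform the following phase.

1. Raise the pass weights of the two gates with index $i$ until $\alpha_i=\beta_i=1/2$.
2. Repeat the following $n$ times. For each $j$ with $i\sim j$ in turn, double both $x_{ij}$ and $z_{ji}$ in a single step, called a *counted* step. After these $d$ steps, raise the two return weights so as to halve $\alpha_i$ and $\beta_i$.
3. Raise the two return weights until $\alpha_i=\beta_i=\zeta$.

After the last phase, return to $\pi_0$ in one step.

Any move between distinct positive policies $\pi,\pi'$ has the form (3) with $1-\epsilon=\min_{m,a}\pi'(a|m)/\pi(a|m)$. During the phases only default probabilities decrease, so each step has $\epsilon=O(\theta)$. The number of steps does not depend on $\theta$. No weight grows by a total factor above $2^{6n}$, so the final step has $1-\epsilon\ge2^{-6n}$. Hence $0<L\le7n$ for small $\theta$.

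*The remainders.* Just before and just after any counted step of phase $i$, all products $\alpha_ix_{ij}$ and $z_{ji}\beta_i$ lie in $\{1/2,1\}$. The corresponding products for any other gate index are at most $2^n\zeta=2^{-5n}$. The terms of $W$ involving another gate index thus total at most $n^32^{-5n}\le1/4$. It follows that $6d\le T\le8d$ at these times.

Parametrize a counted step linearly by $\tau\in[0,1]$. Exactly one term of $W$ contains both changing weights, and it equals $(1+\tau)^2/4$. So $T(\tau)=T(0)+p\tau+\tau^2/4$ with $1/2\le p\le3/4$. The remainder of the step is
$$\rho=R(1)-R(0)-R'(0)=6d\,\frac{T(0)/4-p(p+1/4)}{T(0)^2\,T(1)}.$$
Since $p(p+1/4)\le3/4\le T(0)/8$, we get
$$\rho\ge\frac{6d}{8\,T(0)T(1)}\ge\frac3{256d}>\frac1{100d}.$$
There are $n^2d$ counted steps. The sum in the theorem is therefore at least
$$\frac{n^2\sqrt d}{10}\ge\frac{n\sqrt d}{70}L\ge\frac{N\sqrt D}{700\sqrt{20}}L>\frac{N\sqrt D}{3200}L.$$

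Finally, replace $\mu$ by a nearby distribution of full support, and then add restarts from it with a small probability $1-\gamma$. All transition probabilities become positive. The reward is linear in $\mu$, and rewards and slopes converge as $\gamma\to1$ by the proof of Lemma 1. The finitely many remainders thus change arbitrarily little, and the strict inequality survives. □

**Proof of Theorem 3.** If the algorithm stops, then $G\le3\delta/4+\delta/4=\delta$. If it does not stop at step $j$, then $g(\pi_j,v_j)>\delta/2$, so $\rho_j\le\phi(\epsilon_j)$. By (5), every step with $\epsilon_j<1/2$ has $|\rho_j|\ge\eta$.

Suppose that $k$ steps have been made, and put $S=\sum_{j<k}\epsilon_j$. At most $2S$ of them have size $1/2$, and $L\le\ell+2S$. Since $\eta\le1$ and $B\ge2$, Theorem 1 gives
$$k\sqrt\eta\le B(\ell+2S)+2S\sqrt\eta\le B(\ell+3S).\tag{10}$$
Summing the first inequality in (5), and then using (10) and $9B\sqrt\eta\le\delta/4$, we find
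$$R^{\pi_k}-R^{\pi_0}\ge\frac{\delta S}2-3\eta k\ge\frac{\delta S}4-3B\ell\sqrt\eta.$$
This proves (b). The left side is at most one, so $S\le4/\delta+\ell/3$. Substituting in (10) proves (a). Setting $\ell=\log A$ and $\sqrt\eta=\delta/(36B)$ gives (6).

For (c), parametrize the step by $t=\epsilon/(1-\epsilon)=2^{-q}$ with $q\ge0$. We need two facts.

First, by (1) the reward along the segment has the form $\sum_{j=0}^Nb_j\bar r_jt^j/\sum_{j=0}^Nb_jt^j$ with $b_j\ge0$ and $\bar r_j\in[0,1]$. Its derivative in $\ln t$ is a covariance between $j$ and $\bar r_j$, and so has absolute value at most $N/4$. Also $d\epsilon/d\ln t\le1/4$. Hence $\phi$ is $N$-Lipschitz in $q$.

Second, every entry of $\pi_k$ is at least $2^{-\ell-2S}$, so $w_{se}\le2^{\ell+2S}$. By (7), the reward changes by at most $1-1/\mathbb EF\le y\le Nt\,2^{\ell+2S}$. Therefore $|\phi|\le\eta$ whenever
$$q\ge q^*:=2\ell+8/\delta+\log(2N/\eta).$$

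The evaluations determine $\phi$ within $\eta/4$. Call a value of $q$ *long* if the estimate is below $-5\eta/2$, and *short* if it is above $-3\eta/2$. A value that is neither satisfies (5), and we accept it at once.

Test $q=0$ first. It corresponds to $\epsilon=1/2$ and satisfies (5) unless it is long. If it is long, test $q=1,2,4,\dots$ until a value is not long, which happens at some $q\le2q^*$. If that value is short, bisect between it and $0$, keeping one long and one short endpoint. The true values of $\phi$ at such endpoints differ by more than $\eta/2$, so the endpoints are more than $\eta/(2N)$ apart. A value is therefore accepted after $O(\log(Nq^*/\eta))=O(\log(N\ell/\eta))$ tests. □

**Proof of Proposition 1.** Call actions 1 and 2 *active*. The state records the last two active actions, and the other actions leave it unchanged. The reward is $1/2$ if the two recorded actions differ and zero otherwise, plus $1/64$ if the current action is active. With $p=\pi(1)+\pi(2)$ and $z=\pi(1)/p-1/2$, a positive policy has
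$$R^\pi=\frac14-z^2+\frac p{64}.$$
Initially $p=2/A$ and $z=0$.

The slope toward an inactive action is $-p/64<0$. The slopes average to zero under $\pi$, so every greedy action is active. The slope toward $\pi$ conditioned on the active actions is $(1-p)/64$. Thus $G\le1/128$ requires $p\ge1/2$.

The condition $R^\pi\ge R^{\pi_0}$ implies $|z|\le\sqrt p/8$. A greedy step from $(p,z)$ to $(p',z')$ satisfies
$$p'=p+\epsilon(1-p)\ge p,\qquad p'z'=(1-\epsilon)pz\pm\epsilon/2.$$
Hence
$$p'-p\le\epsilon\le2(p'|z'|+p|z|)\le p'^{3/2}/2.$$
In particular $p\ge p'/2$, and
$$\frac1{\sqrt p}-\frac1{\sqrt{p'}}=\frac{p'-p}{\sqrt{pp'}\,(\sqrt p+\sqrt{p'})}\le\frac12.$$
Reducing $p^{-1/2}$ from $\sqrt{A/2}$ to $\sqrt2$ therefore takes at least $\sqrt{2A}-2\sqrt2>\sqrt{2A}-3$ steps. □

**Proof of Proposition 2.** Put $\lambda=\delta/(2MA)$, $h=\lambda/(8N^2)$ and $\Delta=\lambda^2/(32N^2)$, and define
$$\Phi(\pi)=R^\pi+\lambda\sum_{m,a}\ln\pi(a|m).$$
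The *move* $(m,a)$ mixes $\pi(\cdot|m)$ alone with the point mass at $a$, using $t=\epsilon/(1-\epsilon)=h\,\pi(a|m)$. Its target satisfies $v\le\pi/\pi(a|m)$ entrywise. So $y\le Nh\le1$, and (9) gives $|\rho|\le2N^2h^2$. The sum of logarithms changes by $\ln(1+h)-A\ln(1+t)\ge h/2-At$.

If $G(\pi)>\delta$, some pair has $U^\pi(m,a)>\delta/M=2\lambda A$. Since $\epsilon\ge t/2$, the corresponding move increases $\Phi$ by at least
$$\lambda At-2N^2h^2+\lambda(h/2-At)=\Delta.$$

Start from the uniform policy. In each round, use fresh trials to estimate the change of $\Phi$ under all $MA$ moves within $\Delta/3$. Make a move whose estimated gain is at least $2\Delta/3$, and stop if there is none. If the estimates are accurate, stopping implies $G\le\delta$, and each move gains at least $\Delta/3$. The uniform policy maximizes the sum of logarithms, so the total gain is at most one. We may therefore limit the procedure to $\lfloor3/\Delta\rfloor+1$ rounds.

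By Hoeffding's inequality and a union bound, $O(\Delta^{-2}\log(MA/(\Delta\xi)))$ trials per estimate make all estimates accurate with probability at least $1-\xi$. There are $O(MA/\Delta)$ estimates, which gives the stated total. □

## References

Agarwal, A., Kakade, S. M., Lee, J. D., & Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research, 22*(98).

Arda, E., & Eryilmaz, A. (2026). Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117.

Attia, L., & Oliu-Barton, M. (2019). A formula for the value of a stochastic game. *Proceedings of the National Academy of Sciences, 116*. arXiv:1809.06102.

Grippo, L., Lampariello, F., & Lucidi, S. (1986). A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis, 23*, 707–716.

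Haeser, G., Liu, H., & Ye, Y. (2019). Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Mathematical Programming, 178*, 263–299.

Jaakkola, T., Singh, S. P., & Jordan, M. I. (1995). Reinforcement learning algorithm for partially observable Markov decision problems. In *Advances in Neural Information Processing Systems 7*, 345–352.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of the 19th International Conference on Machine Learning*.

Kar, A., Chandak, S., Singh, R., Sinhahajari, S., Moulines, E., Bhatnagar, S., & Bambos, N. (2026). Policy gradient methods for non-Markovian reinforcement learning. arXiv:2605.10816.

Kumar, N., Murthy, Y., Shufaro, I., Levy, K. Y., Srikant, R., & Mannor, S. (2024). On the global convergence of policy gradient in average reward Markov decision processes. arXiv:2403.06806.

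Lee, J., & Ryu, E. K. (2026). Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003.

Müller, J., & Montúfar, G. (2022). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *International Conference on Learning Representations*.

Nesterov, Y. (2015). Universal gradient methods for convex optimization problems. *Mathematical Programming, 152*, 381–404.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik, 65*, 109–120.

Schulman, J., Levine, S., Abbeel, P., Jordan, M. I., & Moritz, P. (2015). Trust region policy optimization. In *Proceedings of the 32nd International Conference on Machine Learning*.

Zhang, Y., & Ross, K. W. (2021). On-policy deep reinforcement learning for the average-reward criterion. In *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2106.07329.
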